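# Keyhole Objectives: Limits of On-Device Refinement for Non-Convex Federated SGD at a Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) clients can interrupt local Stochastic Gradient Descent (SGD) to denoise their parameters. FedOAED does so with an autoencoder, and its analysis bounds the harm that this refinement can do. We bound the benefit, for every possible denoiser. In each round, a client takes $K$ SGD steps on fresh samples with learning rate $\eta\le 1/L$, and may move its iterate anywhere $J$ times. We consider $L$-smooth non-convex objectives with initial gap $\Delta$ and noise variance $\sigma^2$, identical clients and unrestricted dimension. We determine, up to absolute constants, the number of rounds needed to reach a small gradient norm $\varepsilon$, except when $\varepsilon^2$ lies in a constant-factor window around the noise floor $L\eta\sigma^2$. Below this window, the $K$ steps are worth only $\min\{K,(J+1)(1+\varepsilon^2/(L\eta\sigma)^2)\}$ freely placed gradient queries. A single run of unlimited length therefore needs no refinement above the window, but needs $\Theta(L^3\eta^2\sigma^4\Delta/\varepsilon^6)$ refinements below it, as long as $\varepsilon\ge L\eta\sigma$. The lower bound holds with smooth samples, bounded stochastic gradients and exact loss values.

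## 1 Introduction

Most FL algorithms descend from FedAvg (McMahan et al., 2017), in which clients run SGD between communication rounds. At a fixed learning rate $\eta$, the standard guarantee for one SGD run stops improving at a squared gradient norm of order $L\eta\sigma^2$ (Ghadimi and Lan, 2013). We call this level the *noise floor*. A long trajectory contains many samples, so one may hope to pass the floor by filtering the trajectory and occasionally correcting the iterate.

FedOAED (Howlader et al., 2025) implements this idea. A client fits an autoencoder to its recent loss-annotated iterates, mixes the reconstruction into its parameters, checks the loss and resumes SGD. This happens $J$ times per round. The accompanying theorem treats each refinement as a bounded perturbation and gives a FedAvg-type bound plus a non-negative error term. It leaves open whether a better analysis, or a better denoiser, could turn refinement into a provable gain.

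Oracle lower bounds do not settle this question. They let the algorithm place every query, so they depend on neither $\eta$ nor $J$. Lower bounds for post-processing do not settle it either, because a refinement changes the rest of the trajectory. We study the whole range between these two models. Our contributions are as follows.

- **Round complexity.** For identical clients, fresh samples and unrestricted dimension, we prove matching upper and lower bounds in all parameters, with no logarithmic gap. They match whenever $\varepsilon^2$ is small relative to $L\Delta$ and lies outside a constant-factor window around the floor (Theorem 5.4).
- **The cost of passing the floor.** In this setting, one refinement below the floor buys only about $1+\varepsilon^2/(L\eta\sigma)^2$ useful gradients. The number of refinements that a single run needs jumps from zero to order $\Delta/(\eta\sigma^2)$ at the floor. It then grows as $\varepsilon^{-6}$ until $\varepsilon=L\eta\sigma$ (Corollary 5.6).
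- **A localised hard instance.** We construct *keyhole objectives*, on which each stage of progress needs many gradients from a tube of radius $O(\varepsilon/L)$. Below the floor, noise drives SGD out of the tube and keeps it out. The instances satisfy FedOAED's assumptions of per-sample smoothness, bounded variance and bounded gradients.

## 2 Related Work

**Oracle complexity.** Carmon et al. (2020) and Arjevani et al. (2023) proved the $\varepsilon^{-2}$ and $\varepsilon^{-4}$ lower bounds for exact and bounded-variance gradients. With intermittent communication, the optimal method is essentially the better of a minibatch method and a single-machine method (Woodworth et al., 2021; Woodworth, 2021, includes the non-convex case). Our bound has this form at $J=K-1$. For smaller $J$ it can be larger by an unbounded factor.

For mean-squared smooth oracles, Arjevani et al. prove an $\varepsilon^{-3}$ bound and ask about the case of one query per sample. Our instances give $\varepsilon^{-4}$ in that case. We claim no priority for this special case, since our subject is the dependence on $J$ and $\eta$.

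**Post-processing and stationary bias.** The closest lower bounds concern $J=0$. Drori and Shamir (2020) show that aggregating SGD iterates does not improve its non-convex rate. Luner and Grimmer (2024) study averaging and extrapolation of gradient descent. A recent preprint (arXiv:2612.21818) bounds arbitrary post-processing of a noiseless trajectory and studies periodic extrapolation. The noise-induced bias of SGD and FedAvg is analysed by Dieuleveut et al. (2020), Glasgow et al. (2022) and Mangold et al. (2025). Under higher-order smoothness, combining several learning rates reduces this bias. We assume only Lipschitz gradients and allow every feedback rule.

**Techniques.** Chains of hidden directions come from Carmon et al. (2020). Hiding information outside a small region is related to the wall function of Bubeck et al. (2019), and Kleinberg et al. (2018) observed that noise makes SGD miss narrow features. Lemma A.2 uses standard Gaussian conditioning (Bayati and Montanari, 2011), in the spirit of the overlap bounds of Simchowitz et al. (2018). The new ingredients are the keyhole construction and the count of keyhole visits per refinement.

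## 3 Preliminaries

All clients share the objective $F(w)=\mathbb E f(w;\xi)$ on $\mathbb R^d$. In each of $T$ rounds, $M$ clients execute Algorithm 1, where $0\le J\le K-1$.

> **Algorithm 1: one client round with refinement**
> 1. Receive a starting point $w$ and any side information from the server.
> 2. Take at most $K$ steps $w\gets w-\eta\nabla f(w;\xi)$, each with a fresh sample $\xi$.
> 3. Between steps, at most $J$ times, replace $w$ by any point. This is a *refinement*.
> 4. Send the whole record to the server.

The times and targets of refinements may be randomised. They may depend on all earlier rounds and on the client's own record in the current round. The server chooses the starting points and the final output $\widehat w$ arbitrarily.

The parties may also make $Q$ *loss evaluations* in total, at any points. An evaluation returns either $F(w)$ exactly or $f(w;\xi)$. Here $\xi$ is a sample from the record available to that party, or an extra sample whose gradient is never taken.

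The variant of FedOAED analysed by Howlader et al. belongs to this class. Our $K$ is their total step count $\tilde K$, and their annotations and rollback gate are loss evaluations.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 4 The Anchor Algorithm

The upper bound needs no learned denoiser. It runs inexact gradient descent and uses refinements to keep SGD near the point whose gradient is being estimated. Set

$$
m=\Big\lceil\frac{64\sigma^2}{\varepsilon^2}\Big\rceil,\qquad
h=\min\Big\{m,\ 1+\Big\lfloor\frac1{64}\min\Big\{\frac{\varepsilon^2}{(L\eta\sigma)^2},\frac1{L\eta}\Big\}\Big\rfloor\Big\},\qquad
U=\Big\lceil\frac{6L\Delta}{\varepsilon^2}\Big\rceil .
$$

> **Algorithm 2: Anchor**
> 1. Set $x_0=0$.
> 2. For $s=0,\dots,U-1$, collect $m$ stochastic gradients from SGD segments that start at $x_s$ and have at most $h$ steps each. With $\widehat g$ their mean, set $x_{s+1}=x_s-\widehat g/L$.
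> 3. Output a uniformly random one of $x_0,\dots,x_{U-1}$.

**Scheduling.** A client can collect $n=\min\{K,(J+1)h\}$ such gradients per round. The *pooled* schedule uses all clients and spends $\lceil m/(Mn)\rceil$ rounds per outer step. The *solo* schedule uses one client per round. An outer step needs $m$ SGD steps and $\lceil m/h\rceil\le2m/h$ segments, so that client completes at least $\lfloor n/(2m)\rfloor$ outer steps.

**Complexity.** The gradients of a segment sum to its displacement divided by $-\eta$. Clients and server therefore store $O(d)$ numbers, and clients keep no state between rounds.

## 5 Convergence Analysis

This section states the results. The proofs are in Appendix A.

### 5.1 Setting and Assumptions

Fix $L,\Delta,\sigma>0$ and $0<\eta\le1/L$.

**Assumption 5.1 (Smooth samples).** Every $f(\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 5.2 (Bounded variance).** For all $w$, we have $\mathbb E\nabla f(w;\xi)=\nabla F(w)$ and $\mathbb E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

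**Assumption 5.3 (Initial gap).** $F(0)-\inf F\le\Delta$.

Let $T^\star$ be the least $T$ with the following property. For some finite $Q$ and every $d$, there is a $T$-round algorithm with $\mathbb E\|\nabla F(\widehat w)\|^2\le\varepsilon^2$ on all instances satisfying these assumptions. Thus $Q$ is arbitrary, but it cannot grow with $d$.

### 5.2 Main Result

Define

$$
\Lambda(k)=\min\Big\{\frac{Mk\varepsilon^2}{\sigma^2},\ 1+\frac{k\varepsilon^2}{\sigma^2},\ 1+J+L\eta K\Big\},\qquad
\mathcal T(k)=1+\frac{L\Delta}{\varepsilon^2\Lambda(k)},
$$

$$
K_{\rm eff}=\min\Big\{K,\ (J+1)\Big(1+\frac{\varepsilon^2}{(L\eta\sigma)^2}\Big)\Big\}.
$$

**Theorem 5.4 (Round complexity with refinement).** There is an absolute constant $c\in(0,1)$ such that, whenever $0<\varepsilon^2\le cL\Delta$,

$$
\mathcal T(K)\ \lesssim\ T^\star\ \lesssim\ \mathcal T(K_{\rm eff}).
$$

Moreover:

- (a) if $\varepsilon^2\ge2L\eta\sigma^2$, then $T^\star\asymp\mathcal T(K)$;
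- (b) if $\varepsilon^2\le cL\eta\sigma^2$, then $T^\star\asymp\mathcal T(K_{\rm eff})$.

The lower bounds hold already for losses $f(w;\xi)=F(w)+\langle\xi,w\rangle$ with $\|\nabla f(w;\xi)\|\lesssim\sigma+\sqrt{L\Delta}$ everywhere.

The hard objective has about $L\Delta/\varepsilon^2$ stages, and $\Lambda$ is the number completed per round. Its three terms reflect the samples of all clients, the samples of one client between communications, and the speed at which an iterate moves.

Identical clients are a special case of heterogeneous clients, so the lower bounds also limit the theorem of Howlader et al. For example, suppose $\eta\sigma^2\le\Delta$. By (b), no denoiser guarantees error $cL\eta\sigma^2$ unless $MT(J+1)\gtrsim\Delta/(\eta\sigma^2)$, however large $K$ is.

**Theorem 5.5 (Variable rates and bounded refinements).** The lower bound of Theorem 5.4(b) remains valid if each step may use an adaptively chosen learning rate in $[\eta,1/L]$. If the refinements of each client have total length at most $\varrho$ per round, it holds with $J$ replaced by $\min\{J,L\varrho/\varepsilon\}$ in $K_{\rm eff}$.

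The first statement covers Richardson–Romberg combinations of runs with rates in this range. The second covers FedOAED's gates, which give $\varrho\le J\lambda\tau B_w/4$ in that paper's notation, under its bounded-iterate assumption.

**Corollary 5.6.** Let $\varepsilon^2\le cL\Delta$.

(i) Let $M=1$, and let $J^\star$ be the least $J$ for which one round suffices for some $K$. If $\varepsilon^2\ge2L\eta\sigma^2$, then $J^\star=0$. If $\varepsilon^2\le cL\eta\sigma^2$, then

$$
J^\star+1\ \asymp\ \min\Big\{\frac{L^3\eta^2\sigma^4\Delta}{\varepsilon^6},\ \frac{L\Delta\sigma^2}{\varepsilon^4}\Big\}.
$$

(ii) For given $M$ and $K$, the choice $J=0$ and $\eta=\min\{1/L,\varepsilon^2/(2L\sigma^2)\}$ minimises $T^\star$ over all $J$ and $\eta\le1/L$, up to an absolute constant.

**Remark 5.7 (How the instance works).** We start from an objective with many local minima, whose exit directions are invisible. We then open an exit near each minimum, but only inside a thin tube. Gradients in this keyhole point weakly along a hidden key direction. The exit appears only to a query that lies in the keyhole and has constant correlation with the key. Reaching that correlation takes order $\sigma^2/\varepsilon^2$ keyhole gradients. Meanwhile, noise moves the iterate by about $\eta\sigma\sqrt t$ in $t$ steps, so it leaves the keyhole after about $\varepsilon^2/(L\eta\sigma)^2$ steps.

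## 6 Conclusion and Future Work

In the model studied here, refinement can compensate for a learning rate that is too large, and Theorem 5.4 gives the price. In the worst case, each refinement buys a limited number of useful gradients, whatever the denoiser. Returning to an anchor point already attains that limit. Once the learning rate and the server rule are tuned, refinement improves the worst-case round complexity by at most a constant.

**Limitations and Future Work.** The lower bound needs a dimension that is large in terms of the other parameters. The model excludes momentum and repeated gradients on one sample, both of which occur in FedOAED's experiments. Our results therefore do not dispute those experiments. The upper bound assumes identical clients and uses a general server and unrestricted refinement lengths. Matching bounds for heterogeneous clients, for bounded refinements and inside the window $c<\varepsilon^2/(L\eta\sigma^2)<2$ remain open.

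## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory*, 2011.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
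- M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.
- S. M. R. K. Howlader, X. Chen, Y. Xie and L. Liu. FedOAED: Federated on-device autoencoder denoiser for heterogeneous data under limited client availability. arXiv:2512.17986, 2025.
- R. Kleinberg, Y. Li and Y. Yuan. An alternative view: When does SGD escape local minima? *ICML*, 2018.
- A. Luner and B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.
- P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov and E. Moulines. Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation. *AISTATS*, 2025.
- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
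- Terminal and periodic extrapolation in gradient descent. arXiv:2612.21818, 2026.
- B. Woodworth. The minimax complexity of distributed optimization. arXiv:2109.00534, 2021.
- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

## Appendix Overview

Appendix A.1 defines the hard objective in normalised units. Appendix A.2 establishes its geometry, bounds an algorithm's progress on it and analyses Anchor. Appendix A.3 restores the units and proves the main results.

## A Convergence Analysis for On-Device Refinement

### A.1 Basic Notation

Fix a non-decreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi=1-\Psi$. For a constant $R\ge1$ chosen below, define

$$
\varphi(t)=3\int_{-\infty}^t\Psi(s+3)\chi(s-1)\,ds,\qquad
\psi(t)=\int_0^t2s\,\Psi(s)\,\chi\Big(\frac s{3R}\Big)ds,\qquad
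g(a,b)=\varphi(a)+\Psi(a)\varphi(b).
$$

Both $\varphi$ and $\psi$ are bounded, non-negative and non-decreasing, with compactly supported derivatives. Also

$$
\varphi'=3\text{ on }[-1,2],\qquad \psi=0\text{ on }(-\infty,1],\qquad \psi'(t)=2t\text{ on }[2,3R],\qquad |\psi''|\le2+8\|\Psi'\|_\infty. \tag{1}
$$

Let $S\ge1$ be the number of stages. Let $\Theta$ be the matrix whose rows are the *keys* $u_1,\dots,u_S$ and the *exits* $v_1,\dots,v_S$, all in $\mathbb R^d$. For $x\in\mathbb R^d$, write $a_j=\langle u_j,x\rangle$ and $b_j=\langle v_j,x\rangle$, and set

$$
D=\|x\|^2-\sum_j\big(2b_j\psi'(b_j)-\psi'(b_j)^2\big)=\|x\|^2-\|b\|^2+\sum_j\big(b_j-\psi'(b_j)\big)^2. \tag{2}
$$

Let $k$ be the least index with $b_k<3R$, and put $\Gamma=\chi(D/R^2)\,g(a_k,b_k)$. If there is no such index, put $\Gamma=0$. The *keyhole objective* is

$$
F(x)=H(\|x\|)-\chi\big(\|x\|^2/R_0^2\big)\,W,\qquad W=\sum_j\psi(b_j)+\Gamma. \tag{3}
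$$

Here $H(r)=\int_0^r\min\{s,2R_0\}\,ds$, and $R_0$ is chosen below. The $j$th *keyhole* is

$$
\mathcal K_j=\{x:\ \|x\|\le2R_0,\ D\le2R^2,\ k=j\}.
$$

These sets are disjoint.

Differentiating (3) with $k$ held fixed gives

$$
\nabla F(x)=\lambda x-\sum_j\alpha_ju_j-\sum_j\beta_jv_j, \tag{4}
$$

where the scalars $\lambda,\alpha_j,\beta_j$ depend only on $(\|x\|^2,a,b)$. Lemma A.1 shows that (4) is the true gradient when the rows of $\Theta$ are nearly orthonormal. For other $\Theta$, we take (4) as the definition of the oracle.

Let $z(x)$ be the component of $x$ orthogonal to all exits. Let $y(x)$ be its component orthogonal to all keys and exits. Then $\|y(x)\|\le\|z(x)\|$.

### A.2 Auxiliary Lemmas

**Lemma A.1 (Geometry).** There are absolute constants $R,L_0\ge1$ and a radius $R_0\asymp\sqrt S$ with the following property. If $\|\Theta\Theta^\top-I\|\le\delta$, with $\delta$ small enough in terms of $S$, then:

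1. $F$ is $L_0$-smooth, $\|\nabla F\|\le L_0\sqrt S$ and $F(0)-\inf F\le L_0S$.
2. $\|\nabla F(x)\|\ge1/2$ whenever $\|x\|\ge R_0$ or $b_S\le1$.
3. $|\lambda|,|\alpha_j|,|\beta_j|\le L_0$, and $\alpha_j=0$ outside $\mathcal K_j$.
4. If $\beta_j\ne0$, then $\|x\|\le2R_0$. If also $b_j\le1$, then $x\in\mathcal K_j$ and $a_j>1$.
5. $\|z(x)\|\le2R$ on every keyhole.

*Proof.* Regard $W$ as a function of $(t,a,b)$, with $t$ in place of $\|x\|^2$. On the open set $\{\|b\|^2<t+R^2\}$, the equality $b_j=3R$ forces $D>8R^2$, by (1) and (2). So $\Gamma$ vanishes near every point where $k$ can change, and $W$ is $C^\infty$ on this set.

*Step 1 (derivatives for orthonormal rows).* Put $B(x)=\|x\|^2/2-\sum_j\psi(b_j)$. Then $D=\|\nabla B\|^2$ and $\nabla D=2\nabla^2B\,\nabla B$. By (1), $\|\nabla^2B\|$ is bounded independently of $R$. Hence $\|\nabla D\|\lesssim R$ wherever $D\le2R^2$, and $\|\nabla\Gamma\|\le C_1$ for a constant $C_1$ independent of $R$. Fix $R=C_1+1$.

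The Hessians of $D$ and of $\sum_j\psi(b_j)$ are diagonal in an orthonormal basis containing the exits, with bounded entries. Therefore

$$
0\le W\lesssim S,\qquad\|\nabla W\|\lesssim\sqrt S,\qquad\|\nabla^2W\|\lesssim1.
$$

For every $R_0\ge\sqrt S$, the second term of (3) then has a bounded Hessian and a gradient of norm at most $C_2\sqrt S$, with $C_2$ absolute. Fix $R_0=(C_2+1)\sqrt S$. This gives item 1, and it gives $\|\nabla F\|\ge1$ for $\|x\|\ge R_0$.

*Step 2 (no early stationary point for orthonormal rows).* Let $\|x\|<R_0$ and $b_S<3R$. Then $k$ exists and $F=B-\Gamma$ near $x$. If $\|\nabla B\|\ge R$, then $\|\nabla F\|\ge R-C_1=1$. Otherwise $D<R^2$, so $F=B-g(a_k,b_k)$ near $x$. If $a_k\le2$, then

$$
\langle\nabla F,u_k\rangle=a_k-\varphi'(a_k)-\Psi'(a_k)\varphi(b_k)\le a_k-\varphi'(a_k)\le-1.
$$

If $a_k>2$, then

$$
\langle\nabla F,v_k\rangle=b_k-\psi'(b_k)-\varphi'(b_k)\le-1.
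$$

The last inequality uses $b_k-\varphi'(b_k)\le-1$ when $b_k\le2$, and $\psi'(b_k)=2b_k$ when $2<b_k<3R$.

*Step 3 (nearly orthonormal rows).* The matrix $\Theta^\circ=(\Theta\Theta^\top)^{-1/2}\Theta$ has orthonormal rows, and $\|\Theta-\Theta^\circ\|\le\delta$. The two objectives agree for $\|x\|\ge2R_0$. For $\|x\|\le2R_0$ and small $\delta$, both $(\|x\|^2,\Theta x)$ and $(\|x\|^2,\Theta^\circ x)$ lie in the compact convex set

$$
\{\|a\|^2+\|b\|^2\le t+1/2,\ \ 0\le t\le4R_0^2\},
$$

on which $W$ is smooth. By the chain rule, the gradients and Hessians of the two objectives differ by at most $C_S\delta$, with $C_S$ independent of $d$. If $b_S\le1$, the corresponding coordinate for $\Theta^\circ$ is below $3R$. Items 1 and 2 follow after enlarging $L_0$, since $0\le W\lesssim S$ holds for every $\Theta$.

*Step 4 (coefficients).* Write $\chi_0=\chi(\|x\|^2/R_0^2)$ and $q(s)=2s\psi'(s)-\psi'(s)^2$. Direct differentiation gives

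$$
\alpha_j=\chi_0\,\chi(D/R^2)\,\partial_ag(a_j,b_j)\,\mathbf 1_{k=j},
$$

$$
\beta_j=\chi_0\Big[\psi'(b_j)-R^{-2}\chi'(D/R^2)\,q'(b_j)\,g(a_k,b_k)+\chi(D/R^2)\Psi(a_j)\varphi'(b_j)\,\mathbf 1_{k=j}\Big].
$$

Terms involving $k$ are absent if $k$ does not exist. These coefficients are bounded. So is $\lambda$, because $H'(r)/r\le1$ and $W\lesssim R_0^2$. Both $\psi'$ and $q'$ vanish on $(-\infty,1]$. This proves items 3 and 4.

Finally, $\|b\|^2\le(1+\delta)\|x-z(x)\|^2$. On a keyhole, (2) therefore gives $\|z(x)\|^2\le D+\delta\|x\|^2\le4R^2$. ∎

**Lemma A.2 (Overlap).** Let $\theta\sim N(0,I/d)$. An observer with independent side information performs at most $N$ adaptive operations, each of one of two kinds:

- choose a vector $x$ and see $\langle\theta,x\rangle$;
- choose a scalar $s$ and see $s\theta+\xi$, with fresh $\xi\sim N(0,\bar\sigma^2I/d)$.

The observer then chooses a vector $z$. Let $A$ be the sum of $s^2$ over the operations of the second kind. For fixed $N$ and $\delta>0$,

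$$
|\langle\theta,z\rangle|\le\big(\sqrt A/\bar\sigma+\delta\big)\|z\|
$$

with probability tending to one as $d\to\infty$, uniformly over observers.

*Proof.* By induction, the posterior of $\theta$ is $N(\mu,\gamma P/d)$. Here $\gamma=\bar\sigma^2/(\bar\sigma^2+A)$, and $P$ projects onto the orthogonal complement of the chosen vectors $x$. Indeed, an operation of the first kind removes the direction $Px$. An operation of the second kind adds $s^2d/\bar\sigma^2$ to the precision on the remaining subspace.

Put $e=\theta-\mu$ and take $\|z\|=1$. Since $\mathbb E\|\mu\|^2\le1$,

$$
\mathbb E(\|\theta\|^2-1)^2=\frac2d,\quad
\mathbb E(\|e\|^2-\gamma)^2\le\frac2d+\frac{N^2}{d^2},\quad
\mathbb E\langle\mu,e\rangle^2\le\frac1d,\quad
\mathbb E\langle z,e\rangle^2\le\frac1d.
$$

With probability tending to one, we thus have $|\langle z,e\rangle|\le\delta/2$ and

$$
\|\mu\|^2=\|\theta\|^2-\|e\|^2-2\langle\mu,e\rangle\le1-\gamma+\delta^2/4\le A/\bar\sigma^2+\delta^2/4.
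$$

Now use $|\langle\theta,z\rangle|\le\|\mu\|+|\langle z,e\rangle|$. ∎

For the next three lemmas, draw the rows of $\Theta$ independently from $N(0,I/d)$. Run a $T$-round algorithm on $f(x;\xi)=F(x)+\langle\xi,x\rangle$, with $\xi\sim N(0,\bar\sigma^2I/d)$ and learning rates in $[\bar\eta,1/L_0]$. Fix $\delta>0$ small enough in terms of $S$, $\bar\eta$ and $\bar\sigma$.

A *query* is an iterate at which an SGD step is taken. Its *past* consists of all queries in earlier rounds and the same client's earlier queries in the current round. This relation is transitive. The past of the output consists of all queries. A query is a *$j$-visit* if it lies in $\mathcal K_j$, and a *$j$-opening* if $\beta_j\neq0$ there.

**Lemma A.3 (Good event).** For $d$ large enough, uniformly over algorithms with given $T,M,K,Q$, the following hold together with probability at least $3/4$.

- (G1) $\|\Theta\Theta^\top-I\|\le\delta$.
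- (G2) If a query $x$ has $V$ $j$-visits in its past, then $|\langle u_j,z(x)\rangle|\le(L_0\sqrt V/\bar\sigma+\delta)\|z(x)\|$.
- (G3) If a query or the output $x$ has no $j$-opening in its past, then $|b_j|\le\delta\|x\|$.
- (G4) The noise $\xi$ at each query $x$ satisfies $|\langle\xi,v_j\rangle|\le\delta$ for all $j$, $|\langle\xi,y(x)\rangle|\le\delta\|y(x)\|$ and $\|y(\xi)\|^2\ge3\bar\sigma^2/4$.

*Proof.* The number of conditions does not depend on $d$, so it suffices that each fails with probability $o(1)$. For (G1) and (G4), this follows from Chebyshev's inequality and the freshness of the noise.

For (G2) and (G3), fix one hidden vector $\theta$. Fix also a round, client and step, or else the output. An observer who knows the other hidden vectors and the algorithm's random seed can simulate the relevant past using the operations of Lemma A.2, as follows.

At each point $x$ where a gradient or loss is evaluated, the observer first measures $\langle\theta,x\rangle$. This determines $F(x)$ and all coefficients in (4). A stochastic gradient is then a known vector plus $s\theta+\xi$, where $s=-\alpha_j$ if $\theta=u_j$ and $s=-\beta_j$ if $\theta=v_j$. The loss of this sample at any measured point $x'$ is also known, because

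$$
\langle\xi,x'\rangle=\langle s\theta+\xi,x'\rangle-s\langle\theta,x'\rangle.
$$

The observer draws the extra samples itself.

For (G2), take $\theta=u_j$ and $z=z(x)$, which the observer knows. The formula for $\alpha_j$ holds for every $\Theta$ and gives $A\le L_0^2V$. For (G3), take $\theta=v_j$ and $z=x$. In the absence of a $j$-opening, $A=0$. ∎

**Lemma A.4 (Escape).** Suppose that the good event holds and that $\bar\eta\bar\sigma^2\ge60L_0R^2$. Suppose that a client's refinements in a round have total length at most $\bar\varrho\in[0,\infty]$. Then its number of keyhole visits in that round is at most

$$
5\big(1+\min\{J,\bar\varrho\}\big)\Big(1+\frac{4R^2}{\bar\eta^2\bar\sigma^2}\Big).
$$

*Proof.* Consider a step with rate $\eta'\in[\bar\eta,1/L_0]$. By (4), it sends $y=y(x)$ to $y^+=(1-\eta'\lambda)y-\eta'y(\xi)$. Put $p=(1-\eta'\lambda)\|y\|$, so that $p\ge(1-\eta'L_0)\|y\|\ge0$. We may assume $\delta^2\le\bar\eta\bar\sigma^2/4$. Using (G4) and $2\delta p\le p^2+\delta^2$,

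$$
\|y^+\|^2\ge p^2-2\eta'\delta p+\tfrac34\eta'^2\bar\sigma^2\ge(1-\eta'L_0)^3\|y\|^2+\tfrac12\eta'^2\bar\sigma^2.
$$

Let $Y=\min\{\|y\|^2,5R^2\}$. Since $(1-\eta'L_0)^3Y\ge Y-15\eta'L_0R^2$, the hypothesis on $\bar\eta\bar\sigma^2$ yields

$$
Y^+\ge\min\{5R^2,\ Y+\bar\eta^2\bar\sigma^2/4\}.
$$

Thus no SGD step decreases $Y$. At a visit, $Y\le4R^2$ by Lemma A.1(5), so the step increases $Y$ by at least $\min\{R^2,\bar\eta^2\bar\sigma^2/4\}$.

As a function of $x$, $Y$ is $5R$-Lipschitz with values in $[0,5R^2]$. Refinements therefore decrease it by at most $5R^2\min\{J,\bar\varrho\}$ in total. Its total increase is at most $5R^2(1+\min\{J,\bar\varrho\})$. Dividing by the increase per visit proves the claim. ∎

**Lemma A.5 (Progress).** Suppose that the good event holds, that each client makes at most $\bar n$ keyhole visits per round, and that the output has gradient norm below $1/2$. Put $m_0=\bar\sigma^2/(4RL_0)^2$. Then

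$$
S\le\frac{TM\bar n}{m_0}\qquad\text{and}\qquad S\le T\Big(1+\frac{\bar n}{m_0}\Big). \tag{5}
$$

If every learning rate equals $\bar\eta$, then also

$$
S\le T\,(1+J+2L_0\bar\eta K). \tag{6}
$$

*Proof.* *Step 1 (order of events).* We may assume $2R_0\delta\le1$. We first prove two facts.

**(O1)** Every $(j+1)$-visit has a $j$-opening in its past.

Such a visit has $b_j\ge3R$ and $\|x\|\le2R_0$, so this follows from (G3).

**(O2)** Every $j$-opening has at least $m_0$ $j$-visits in its past, and in particular at least one.

By transitivity, it suffices to treat a $j$-opening with no $j$-opening in its past. By (G3), it has $|b_j|\le1$. By Lemma A.1(4) and (5), it has $a_j>1$ and $\|z(x)\|\le2R$. By (G1), the projection of $u_j$ onto the span of the exits has norm at most $2\delta$. Then (G2) gives

$$
1<a_j\le2R\big(L_0\sqrt V/\bar\sigma+\delta\big)+4R_0\delta\le2RL_0\sqrt V/\bar\sigma+\tfrac12.
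$$

Hence $V\ge m_0$.

*Step 2 (total visits).* By (O1) and (O2), the indices opened by the end of round $t$ form an initial segment $\{1,\dots,P_t\}$, with $P_0=0$. By Lemma A.1(2), the output has $\|x\|<R_0$ and $b_S>1$. So (G3) forces $P_T=S$. By (O2), there are at least $Sm_0$ visits in total. This is the first bound in (5).

*Step 3 (visits within a round).* Put $P=P_{t-1}$. Suppose that a client makes a $j$-opening in round $t$, with $j\ge P+2$. Earlier rounds contain no $i$-opening for $i>P$. By (O1), they contain no $i$-visit for $i>P+1$.

Apply (O2) and (O1) alternately, starting from index $j$. They show that, in round $t$, this same client makes an $i$-opening for each $P+1\le i\le j$. They also show that it makes at least $m_0$ $i$-visits for each $P+2\le i\le j$. Hence $P_t-P_{t-1}\le1+\bar n/m_0$. Summing over rounds gives the second bound in (5).

*Step 4 (travel time).* For the same client, let $\tau_i$ be the time of its first $i$-opening and $\tau_i'$ the time of its first $(i+1)$-visit. For $P+1\le i<j$, (O1) and (O2) give $\tau_i<\tau_i'<\tau_{i+1}$. We have $|b_i|\le1$ at time $\tau_i$ and $b_i\ge3$ at time $\tau_i'$.

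By (4), (G1) and (G4), an SGD step with rate $\bar\eta$ satisfies

$$
|b_i^+|\le(1+\bar\eta L_0)|b_i|+\bar\eta\big(L_0+\delta L_0\sqrt{2S}+\delta\big)\le(1+\bar\eta L_0)|b_i|+2\bar\eta L_0.
$$

So $|b_i|+2$ grows by a factor of at most $1+\bar\eta L_0$ per step. Each of the disjoint intervals $[\tau_i,\tau_i']$ therefore contains either a refinement or at least $\log(5/3)/(\bar\eta L_0)\ge1/(2\bar\eta L_0)$ steps. Thus $j-P-1\le J+2L_0\bar\eta K$. Summing over rounds gives (6). ∎

**Lemma A.6 (Accuracy of Anchor).** Under Assumptions 5.1–5.3, the output of Algorithm 2 satisfies $\mathbb E\|\nabla F(\widehat w)\|^2\le\varepsilon^2$.

*Proof.* Condition on an anchor $x$. Let $e$ be the largest root-mean-square distance from $x$ of a query in its segments. Each query is reached in at most $h-1$ steps, and the noise terms are martingale differences. Hence

$$
e\le\eta(h-1)\big(\|\nabla F(x)\|+Le\big)+\eta\sigma\sqrt{h-1}.
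$$

The choice of $h$ gives $Le\le\|\nabla F(x)\|/32+\varepsilon/4$. The mean of the $m$ noise terms has root-mean-square norm at most $\sigma/\sqrt m\le\varepsilon/8$. Therefore

$$
\mathbb E\|\widehat g-\nabla F(x)\|^2\le\Big(\frac{\|\nabla F(x)\|}{32}+\frac{3\varepsilon}8\Big)^2\le\frac{\|\nabla F(x)\|^2+\varepsilon^2}3.
$$

Smoothness gives

$$
F(x-\widehat g/L)\le F(x)-\frac{\|\nabla F(x)\|^2-\|\widehat g-\nabla F(x)\|^2}{2L}.
$$

Taking expectations and telescoping, $\mathbb E\|\nabla F(\widehat w)\|^2\le3L\Delta/U+\varepsilon^2/2\le\varepsilon^2$. ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 5.4.** Write $r=\varepsilon^2/\sigma^2$.

*Lower bounds.* Set

$$
\ell=\frac{3L_0\varepsilon}L,\qquad S=\Big\lfloor\frac{L\Delta}{9L_0^2\varepsilon^2}\Big\rfloor,\qquad\bar\sigma=\frac\sigma{3\varepsilon},\qquad\bar\eta=\frac{L\eta}{L_0},\qquad c=\frac1{540L_0^2R^2}.
$$

Since $\varepsilon^2\le cL\Delta$, we have $S\ge1$ and $S\asymp L\Delta/\varepsilon^2$. Use the losses $3\varepsilon\ell\,f(w/\ell;\xi)$. On (G1), they are $L$-smooth, with gap at most $\Delta$ and noise variance $\sigma^2$. In the variable $x=w/\ell$, SGD with rate $\eta$ becomes SGD on $f$ with rate $\bar\eta$.

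Fix an algorithm, and take $d$ large. By Lemma A.3, there is a fixed $\Theta$ satisfying (G1) for which the good event has conditional probability at least $3/4$.

To make the gradients bounded, condition the noise law on $\|\xi\|\le2\bar\sigma$. This keeps its mean zero and does not increase its variance. The scaled gradients then have norm at most $3\varepsilon L_0\sqrt S+2\sigma\lesssim\sqrt{L\Delta}+\sigma$. At most $TMK+Q$ samples are drawn, so for large $d$ the law of the run changes by at most $1/4$ in total variation. The good event retains probability at least $1/2$.

Suppose that (5) or (6) fails, for a number $\bar n$ that bounds the visits on the good event. By Lemma A.5, the scaled gradient at the output then has norm at least $3\varepsilon/2$ on that event. Its expected square is at least $9\varepsilon^2/8>\varepsilon^2$. A successful algorithm must therefore satisfy (5) and (6). Since $m_0\asymp1/r$, this gives $T\ge1$ and $T\gtrsim\mathcal T(\bar n)$.

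The choice $\bar n=K$ is always valid. If $\varepsilon^2\le cL\eta\sigma^2$, then

$$
\bar\eta\bar\sigma^2=\frac{L\eta\sigma^2}{9L_0\varepsilon^2}\ge60L_0R^2,\qquad \bar\eta\bar\sigma=\frac{L\eta\sigma}{3L_0\varepsilon}.
$$

Lemma A.4 then permits $\bar n\lesssim K_{\rm eff}$.

*Upper bounds.* Recall that $n=\min\{K,(J+1)h\}$. The pooled schedule completes $\gtrsim\min\{1,Mnr\}$ outer steps per round. When $n\ge2m$, the solo schedule completes $\gtrsim1+n/m$. The better schedule therefore has rate

$$
\gtrsim\min\{Mnr,\ 1+n/m\}. \tag{7}
$$

By Lemma A.6, $U\lesssim L\Delta/\varepsilon^2$ outer steps suffice.

Suppose first that $\varepsilon^2\le2L\eta\sigma^2$. Then $r\le2$, so $m\asymp1/r$. Also

$$
\frac{\varepsilon^2}{(L\eta\sigma)^2}\le\min\Big\{\frac2{L\eta},\ \frac4r\Big\}.
$$

Hence $h\asymp1+\varepsilon^2/(L\eta\sigma)^2$ and $n\asymp K_{\rm eff}$. The rate (7) is $\gtrsim\Lambda(K_{\rm eff})$, so $T^\star\lesssim\mathcal T(K_{\rm eff})$.

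Suppose next that $\varepsilon^2\ge2L\eta\sigma^2$. Both entries of the inner minimum defining $h$ are at least $2/r$. So $h\asymp m$ and $nr\gtrsim\min\{Kr,J+1\}$. Moreover $n\ge J+1$ and $n/m\gtrsim\min\{n,nr\}$. The rate (7) is therefore

$$
\gtrsim\min\{MKr,\ 1+Kr,\ 1+J\}. \tag{8}
$$

Alternatively, run plain SGD with one client per round and output a uniformly random query. Each step satisfies

$$
\mathbb EF(w^+)\le F(w)-\tfrac\eta2\|\nabla F(w)\|^2+\tfrac12L\eta^2\sigma^2.
$$

The expected squared gradient norm is thus at most $2\Delta/(\eta KT)+L\eta\sigma^2$. This is at most $\varepsilon^2$ once $T\ge4L\Delta/(\varepsilon^2L\eta K)$.

The quantity $\Lambda(K)$ is at most $L\eta K$ plus the minimum in (8). So the better of Anchor and plain SGD gives $T^\star\lesssim\mathcal T(K)\le\mathcal T(K_{\rm eff})$. ∎

**Proof of Theorem 5.5.** Lemmas A.3 and A.4 and the bounds (5) allow variable learning rates. Apply them with $\bar\varrho=\varrho/\ell\le L\varrho/\varepsilon$. Only (6) needs a fixed rate, and it is redundant in this regime. Indeed, $r\le c$ and $r\varepsilon^2/(L\eta\sigma)^2\le c^2$, so $1+K_{\rm eff}\,r\lesssim1+J$. ∎

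**Proof of Corollary 5.6.** (i) If $\varepsilon^2\ge2L\eta\sigma^2$, plain SGD succeeds in one round for large $K$. If $\varepsilon^2\le cL\eta\sigma^2$, Theorem 5.4(b) shows that one round requires $K_{\rm eff}\gtrsim L\Delta\sigma^2/\varepsilon^4$. Hence

$$
J+1\gtrsim\frac{L\Delta\sigma^2/\varepsilon^4}{1+\varepsilon^2/(L\eta\sigma)^2},
$$

which has the stated order. The solo schedule attains it with $K=Um$ and $J+1=U\lceil m/h\rceil$.

(ii) For all $\eta\le1/L$ and $J\le K-1$, we have $T^\star\gtrsim\mathcal T(K)$ and $\Lambda(K)\le\min\{MKr,1+Kr,2K\}$. The stated choice falls under Theorem 5.4(a) and has $L\eta K=\min\{K,Kr/2\}$. Its value of $\Lambda(K)$ is therefore at least half of this upper bound. ∎
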